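\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\sss}{\mathfrak{s}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large\textbf{The Cost of Propagation Delay in the Implementation of Hamiltonian Interactions via Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If signals travel instantaneously, feedback can implement a Hamiltonian interaction between two quantum systems without any knowledge of their own dynamics. We determine what is possible when signals take a time $\tau$. Let an interaction $V$ of norm $g$ act on finite-dimensional parts of two unknown systems of arbitrary finite size, whose own dynamics have rate at most $\Omega$, where $\Omega\ge g$. Among all causal devices, the least worst-case error up to time $T$ is of order $\min\{1,\,gT,\,g\tau(1+\Omega T)\}$, with constants depending only on $V/g$. A periodically restarted isolated loop attains the last term. Entanglement, error correction and prediction cannot improve this order, even for smoothly driven systems. Linear quantum stochastic systems behave differently: if they have smooth coefficients, a bounded transition matrix and bounded port energy, a multipass network achieves mean-square error $O(\tau+\tau^{2k}T)$, for any $k$, as long as this quantity is small. For the exchange interaction of two oscillators, an error of order $\tau T$ returns once nonlinear systems are allowed.
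\end{abstract}

\section{Introduction}
\label{sec:intro}

The components of a quantum feedback network, and Linear Quantum Stochastic Systems (LQSSs) in particular, can be coupled in two ways. In a field-mediated coupling, the output of one component travels to the input of another \cite{GJ}. In a direct coupling, a term involving both components is added to the Hamiltonian. Direct couplings are a standard ingredient of network synthesis and coherent control design \cite{NJD,ZJ}, but between separated devices they have to be produced by fields.

Grivopoulos and Petersen \cite{GP} showed that a closed loop of fields produces any bilinear interaction between two LQSSs. They also observed that the loop does not depend on the dynamics of the two systems, so that it can be attached to nonlinear systems as well. This was developed in \cite{GGP}. Related schemes use a mediator that visits each system more than once \cite{KT,KJN,Karg}. In these constructions, the Hamiltonian interaction appears in the limit of zero propagation delay.

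With a delay $\tau>0$, an exact implementation is impossible, because it would permit instantaneous signalling, cf.\ \cite{BGNP}. For an interaction of strength $g$, this argument gives an error of order $g\tau$. It does not say whether the error must \emph{accumulate}, which is what decides how long an engineered coupling can be used. There is reason to hope that it need not, since extrapolation removes the effect of a small delay on a smooth classical signal to any order. The closest earlier work concerns particular mediators. Karg et al.\ \cite{Karg} discuss how delay spoils the cancellation of back-action noise, and Gisin, Massar, Pauwels and Sekatski \cite{GMPS} construct mediator models that respect the light cone and study their breakdown under local operations. The zero-delay limit of a series connection is established in \cite{Bouten}, and the communication cost of distributed Hamiltonian simulation is studied in \cite{Feng}. We know of no earlier lower bound that grows with time and applies to every causal mediator.

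In this paper, we find the optimal error up to constants. We consider all devices with delay $\tau$ which, like the loop of \cite{GP}, must work without knowing the systems to which they are attached. If the interaction acts on finite-dimensional ports, and the systems have rate at most $\Omega$, where $\Omega\ge g$, then the least worst-case error up to time $T$ is of order
\[ \min\{1,\ gT,\ g\tau(1+\Omega T)\}, \]
see Theorem \ref{thm:main}. Thus, for $\Omega\tau\le1$, every implementation fails after a time of order $1/(g\Omega\tau)$, and a periodically restarted isolated loop lasts that long. The worst case is taken over systems of arbitrary finite size and over all initial states. The lower bound uses systems with a number of internal registers proportional to $\Omega T$, in an entangled state, and its constant depends on the form of the interaction.

We also show that, with delay, it matters whether the systems are linear. For LQSSs with smooth coefficients, a bounded transition matrix and bounded port energy, a bilinear interaction can be maintained for a time of order $\tau^{-2k}$, for any $k$, see Theorem \ref{thm:linear}. For the bilinear exchange interaction between oscillators that belong to nonlinear systems, the limit $1/(g\Omega\tau)$ applies again, see Theorem \ref{thm:osc}.

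The mechanism behind the lower bound is that a causal device has to keep the ports slightly away from their ideal state in order to transmit the interaction. A nonlinear system can turn this deviation into a frequency shift of definite sign. The difficulty is to exclude devices that learn about the systems and adapt. We do so by following the overlap of two evolutions, in the spirit of the adversary method \cite{Amb}, and by continuing a parameter of the systems to imaginary values, with an estimate akin to the sum rules for passive systems \cite{BLG}.

Section \ref{sec:background} introduces the model. Section \ref{sec:main} treats finite-dimensional ports, and Section \ref{sec:bilinear} treats oscillators. In Section \ref{sec:example}, we examine the loop of \cite{GP} with its delay restored.

\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}

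\begin{enumerate}
\item We set $\hbar=1$. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and the diamond norm is $\|\cdot\|_\diamond$. Identity factors in tensor products are omitted.
\item A map $\mathcal L$ on matrices has $\|\mathcal L\|_\diamond\le1$ if and only if $\mathcal L(\rho)=\tr_{\mathsf E}(X\rho Y^\dag)$ for an auxiliary space $\mathsf E$ and contractions $X,Y$, see \cite[Section 11.5]{KSV}.
\item If $\Phi=d^{-1/2}\sum_j|j\rangle|j\rangle$, then $(X\otimes I)\Phi=(I\otimes X^\top)\Phi$ for every $d\times d$ matrix $X$.
\item In Section \ref{sec:main}, $O(\cdot)$ hides absolute constants. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on the normalized interaction $V/g$, and $c,C,C_j$ denote positive constants of this kind.
\end{enumerate}

\subsection{Plants and Hamiltonian Interactions}

We call the two systems \emph{plants}, and label them $A$ and $B$. Each consists of a \emph{port}, on which the interaction acts, and an \emph{interior}. The port spaces are $\hh_A$ and $\hh_B$, and $\hh=\hh_A\otimes\hh_B$. The interiors are finite-dimensional, with no bound on their dimension. The plants have their own piecewise continuous Lindblad generators $\mathcal L_A(t)$ and $\mathcal L_B(t)$, each acting on the port and the interior of one plant. The plants have \emph{rate} $\Omega$ if both generators have diamond norm at most $2\Omega$ at all times. This includes closed plants with Hamiltonians of norm at most $\Omega$.

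Until Section \ref{sec:bilinear}, the ports are finite-dimensional. The interaction is a Hermitian operator $V$ on $\hh$ with
\begin{equation}\label{eq:V}
\tr_AV=0,\qquad \tr_BV=0,\qquad g=\|V\|>0 .
\end{equation}
Every Hamiltonian that couples the ports has this form after its local terms have been assigned to the plants. The target dynamics is
\[ \dot\rho=(\mathcal L_A+\mathcal L_B)\rho-i[V,\rho], \]
and $\bar\Lambda_t$ denotes the resulting channel from time $0$ to time $t$.

\subsection{Field-Mediated Interactions with Delay}

A \emph{coupler} consists of a Hilbert space $\kk$, an initial unit vector $\chi\in\kk$, and a piecewise strongly continuous unitary propagator $U(t,s)$ on $\hh\otimes\kk$. It has \emph{delay} $\tau$ if
\begin{equation}\label{eq:causal}
[\,a,\ U(t,s)^\dag\, b\,U(t,s)\,]=0=[\,b,\ U(t,s)^\dag\, a\,U(t,s)\,],\qquad 0\le t-s\le\tau,
\end{equation}
for all bounded operators $a$ on $\hh_A$ and $b$ on $\hh_B$. A coupler with delay $\tau$ also has every smaller delay.

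Condition (\ref{eq:causal}) is the only restriction. After unitary dilation, it holds for any two local controllers whose messages take a time at least $\tau$ to arrive. They may share unlimited entanglement, act arbitrarily fast, measure, and swap the states of the ports into their own memories.

When the coupler is attached to the plants, the joint evolution is given by the Dyson series in $\mathcal L_A+\mathcal L_B$ around $U$. Tracing out $\kk$ gives a channel $\Lambda_t$ on the plants. The \emph{error} of the coupler is
\begin{equation}\label{eq:error}
E=\sup_{\text{plants of rate }\Omega}\ \ \sup_{t\le T}\ \tfrac12\|\Lambda_t-\bar\Lambda_t\|_\diamond .
\end{equation}
Let $E_*(\tau,\Omega,T)$ be the infimum of $E$ over all couplers with delay $\tau$. A coupler may thus depend on $V,\tau,\Omega$ and $T$, but not on the plants.

\section{Hamiltonian Interactions via Delayed Feedback}
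\label{sec:main}

\begin{theorem}\label{thm:main}
Let the ports be finite-dimensional, and let $V$ satisfy (\ref{eq:V}). There is $c>0$, depending only on $V/g$, such that for all $\tau,T>0$ and all $\Omega\ge g$,
\[ c\,\min\{1,\,gT,\,g\tau(1+\Omega T)\}\ \le\ E_*(\tau,\Omega,T)\ \le\ 700\,\min\{1,\,gT,\,g\tau(1+\Omega T)\}. \]
The lower bound remains valid if (\ref{eq:error}) is restricted to \emph{smooth plants}. These are closed plants whose Hamiltonians satisfy $\|H(t)\|\le\Omega$ and $\|d^jH/dt^j\|\le C_j\Omega^{j+1}$ for all $j\ge1$, with suitable $C_j$ depending only on $j$ and $V/g$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{The upper bound}

We first show that it suffices to design a coupler for plants with no dynamics. Let $J\psi=\psi\otimes\chi$.

\begin{lemma}\label{lem:robust}
Suppose that a coupler with delay $\tau$ satisfies
\begin{equation}\label{eq:eta}
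\|J^\dag U(t,s)J-e^{-iV(t-s)}\|\le\eta\quad\text{for all }s\le t .
\end{equation}
Restart it at every multiple of $1/(4\Omega)$, with a fresh copy of $\kk$ in the state $\chi$. The resulting coupler has delay $\tau$ and error at most $28\eta(1+4\Omega T)$.
\end{lemma}
\textbf{Proof:} Condition (\ref{eq:causal}) says that $U^\dag bU$ acts only on $\hh_B\otimes\kk$, and $U^\dag aU$ only on $\hh_A\otimes\kk$. This property survives the composition of propagators that use different copies of $\kk$, so the delay is preserved.

We may assume $\eta\le1$. Let $\Pi=JJ^\dag$. By unitarity, both off-diagonal blocks of $U(t,s)$ with respect to $\Pi$ have norm at most $\sqrt{2\eta}$. Write $(\mathcal L_A+\mathcal L_B)(\rho)=4\Omega\,\tr_{\mathsf E}(X\rho Y^\dag)$, with time-dependent contractions $X,Y$. They act trivially on $\kk$, so they commute with $\Pi$.

Between two restarts, the $n$-th Dyson term is an integral, of total weight at most $1/n!$, of maps $\rho\mapsto\tr(Z_n\rho Z_n'^\dag)$. Here the trace is over $\kk$ and the auxiliary spaces,
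\[ Z_n=U_nX_nU_{n-1}\cdots X_1U_0J, \]
the $U_j$ are propagators of the coupler, and $Z_n'$ is formed in the same way with the $Y_j$. Let $\bar Z_n$ be the corresponding product for the target dynamics. The numbers $p_n=\|(I-\Pi)Z_n\|$ and $h_n=\|J^\dag Z_n-\bar Z_n\|$ satisfy
\[ p_n\le p_{n-1}+\sqrt{2\eta},\qquad h_n\le h_{n-1}+\eta+\sqrt{2\eta}\,p_{n-1},\qquad p_{-1}=h_{-1}=0 . \]
Hence $p_n\le(n+1)\sqrt{2\eta}$ and $h_n\le(n+1)^2\eta$, and the same bounds hold for $Z_n'$.

The trace over $\kk$ removes the cross terms between $\Pi$ and $I-\Pi$. Each of the above maps is therefore within $4(n+1)^2\eta$ of its target in diamond norm. The error on one interval is at most $\frac12\sum_n4(n+1)^2\eta/n!=10e\eta<28\eta$. There are at most $1+4\Omega T$ intervals, and their errors add at most linearly. $\blacksquare$

\medskip
We now construct an isolated loop with $\eta=6g\tau$. We may assume $g\tau<1/2$. A single messenger, with space $\kk=\mathbb C\chi\oplus\hh_A$, meets $A$ at the even multiples of $\tau$ and $B$ at the odd multiples. An interval $(s,t]$ of length at most $\tau$ contains at most one meeting, so (\ref{eq:causal}) holds.

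Fix a unit vector $|0\rangle\in\hh_A$, and let $\cos\alpha=1-2g\tau$. At $A$, we rotate by the angle $\alpha$ between $\psi\otimes\chi$ and $|0\rangle\otimes\psi$, for $\psi\in\hh_A$, and leave the orthogonal complement of these vectors fixed. At $B$, we do nothing if the messenger is in the state $\chi$. Otherwise, the messenger and the port of $B$ form a copy of $\hh$, on which we apply the unitary
\[ \Sigma=z(\cos\alpha-z)(1-z\cos\alpha)^{-1},\qquad z=e^{-2i\tau V}. \]
As $\tau\to0$, $\Sigma$ tends to $(X-I)(X+I)^{-1}$ with $X=iV/g$, an operator-valued analogue of the Cayley transform in \cite{GP}.

For each eigenvector of $V$, a round trip acts on a two-dimensional space by the unitary matrix
\[ \begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}. \]
This matrix has the eigenvalue $z$, with eigenvector $(1,y)^\top$, where $y=(\cos\alpha-z)/\sin\alpha$. Since $|\cos\alpha-z|^2\le8g^2\tau^2$ and $\sin^2\alpha=4g\tau(1-g\tau)$, we have $|y|^2/(1+|y|^2)\le2g\tau$. The upper left entry of the $n$-th power of the matrix is therefore within $4g\tau$ of $z^n$, for every $n$. That entry is $J^\dag U(t,s)J$, when $n$ is the number of meetings with $A$ in $(s,t]$. As $|2n\tau-(t-s)|\le2\tau$, (\ref{eq:eta}) holds with $\eta=6g\tau$.

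Lemma \ref{lem:robust} gives $E_*\le700\,g\tau(1+\Omega T)$. The coupler that does nothing has error at most $\min\{1,gT\}$. This proves the upper bound.

\subsection{Two preparatory lemmas}

The first lemma will allow us to treat a real potential as if it were an absorbing one.

\begin{lemma}\label{lem:half}
Let $f$ be entire, with $|f|\le1$ in the closed lower half-plane, and let $\kappa>0$. If $|1-f(\theta)|\le\varepsilon$ for $\theta\in[-\kappa,\kappa]$, then $|1-f(-i\kappa)|\le14\varepsilon$.
\end{lemma}
\textbf{Proof:} Scale to $\kappa=1$ and put $h=1-f$, so that $\Re h\ge0$ in the lower half-plane. Let $q(z)=z-\sqrt{z^2-1}$, with the branch that vanishes at infinity. Then $|q|\le1$. For real $|\theta|>1$, $q(\theta)$ is real and $q(\theta)^2\ge1/(4\theta^2)$. Closing the contour in the lower half-plane gives $\int_{\mathbb R}hq^2\,d\theta=0$. Taking real parts, we obtain
\[ \int_{|\theta|>1}\theta^{-2}\,\Re h(\theta)\,d\theta\le8\varepsilon . \]
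By the Poisson formula, $\Re h(-i)$ and $|\Re(hq)(-i)|$ are both at most $\varepsilon/2+8\varepsilon/\pi\le4\varepsilon$. Since $q(-i)=i(\sqrt2-1)$, the second bound gives $|\Im h(-i)|\le10\varepsilon$. $\blacksquare$

\medskip
The second lemma will let the plants load a state into the ports exactly, although $V$ is always on. Its proof combines dynamical decoupling \cite{VKL} with a standard controllability argument \cite{JS}.

\begin{lemma}\label{lem:swap}
Let $\mathsf G\subset U(N)$ be a compact connected group, and let $\mathfrak g$ be its Lie algebra, viewed as a space of Hermitian matrices. Suppose that the orthogonal complement $\mathfrak n$ of $\mathfrak g$ is a nontrivial irreducible real representation of $\mathsf G$. Let $V\in\mathfrak n$ have norm $g>0$, and let $S\in\mathsf G$. For every $\Omega\ge g$, there is a smooth control $h(t)\in\mathfrak g$ such that the propagator of $V+h(t)$ is exactly $S$. The control has duration at most $C/\Omega$, vanishes near both endpoints, and satisfies $\|h\|\le\Omega$ and $\|d^jh/dt^j\|\le C_j\Omega^{j+1}$. The constants depend only on $\mathsf G$, $S$ and $V/g$.
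\end{lemma}
\textbf{Proof:} First let $\epsilon=g/\Omega$ be small, and scale to $\Omega=1$. The orbit of $V/g$ spans $\mathfrak n$ and has mean zero, so $0$ is an interior point of its convex hull. Hence there are finitely many $V_j=u_j^\dag(V/g)u_j$, with $u_j\in\mathsf G$, such that every element of $\mathfrak n$ is a combination of the $V_j$ with strictly positive coefficients.

Begin with a smooth pulse of unit duration and area $\epsilon y$, where $y\in\mathfrak g$. Then follow a fixed smooth path in $\mathsf G$ from $I$ to $S$, of speed at most $1$, resting at $u_j$ for a time $t_j$. The propagator is
\[ S\exp\Big(-i\epsilon\Big[y+\sum_jt_jV_j+V'+\epsilon\,V''(y,t,\epsilon)\Big]\Big), \]
where $V'\in\mathfrak n$ is fixed and $V''$ is smooth. At $\epsilon=0$, the bracket is an affine map of $(y,t)$ onto all Hermitian matrices, and it vanishes at a point with $y=0$ and all $t_j>0$. By the implicit function theorem, it has a nearby zero for all $\epsilon\le\epsilon_0$.

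For $\epsilon_0\le\epsilon\le1$, it suffices to find one control for $\Omega=g$. The propagators of the smooth controls that vanish near their endpoints and have norm less than $g$ form a semigroup. Its closure is a closed subsemigroup of a compact group, hence a group. The Lie algebra of this group contains $V$ and $\mathfrak g$, hence also $\mathfrak n$. So the semigroup is dense in $U(N)$.

The conjugates of $\mathfrak g$ under $U(N)$ span an ideal that contains $\mathfrak g$ and $i[\mathfrak g,\mathfrak n]=\mathfrak n$. By density and concatenation, there is thus a control along whose propagator $u(t)$ the spaces $u(t)^\dag\mathfrak g\,u(t)$ span all Hermitian matrices. The endpoint map is a submersion at this control, so the semigroup contains a nonempty open set $\mathcal O$. Being dense, it meets $S\mathcal O^{-1}$, and therefore contains $S$. $\blacksquare$

\subsection{A family of smooth plants}
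\label{subsec:plants}

Fix Hermitian contractions $a$ on $\hh_A$ and $b$ on $\hh_B$ with $[a,[V,b]]\ne0$. They exist by (\ref{eq:V}). For use in Section \ref{sec:bilinear}, we work on a subspace $\sss\subset\hh$ of finite dimension $d$ that is invariant under $V$, $a$ and $b$, and on which $[a,[V,b]]\neq0$. In the present section, $\sss=\hh$.

The plants operate in \emph{rounds}. Each round has its own interior registers: a copy $\mathsf F_A$ of the port in plant $A$, a copy $\mathsf F_B$ of the port in plant $B$, and a $d$-dimensional reference $\mathsf R$, which may lie in either plant. Let $\Phi$ be maximally entangled between $\mathsf R$ and the copy of $\sss$ in $\mathsf F_A\otimes\mathsf F_B$. A round consists of a swap of the ports with $\mathsf F_A,\mathsf F_B$, a wait of duration
\[ P=\delta/\Omega , \]
and a second swap. The small constant $\delta$ is chosen below. The swaps are generated by the pulses of Lemma \ref{lem:swap}, with $\mathsf G$ the group of product unitaries on $(\hh_A\otimes\mathsf F_A)\otimes(\hh_B\otimes\mathsf F_B)$. Here $\mathfrak n$ is the tensor product of the two spaces of traceless Hermitian matrices, which is irreducible and contains $V$. The swaps are exact in the target dynamics. We assume nothing about what the pulses do in the actual dynamics.

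Measure time from the beginning of the wait, and assume for now that $\tau\le P/4$. Let $\varphi,\beta:[0,P]\to[0,1]$ be rescalings of two fixed smooth functions. The function $\varphi$ is nonzero and supported in $[P/4,P/2]$. The function $\beta$ equals $1$ on $[P/4,3P/4]$ and vanishes near $0$ and $P$. Put
\[ w(t)=\frac{\varphi(t)-\varphi(t-\tau)}{\tau},\qquad\text{so that}\quad w=O(1/P),\quad \int w\,dt=0 . \]
During the wait, plant $B$ applies the \emph{drive} $\lambda w(t)\,b$, where $0\le\lambda\le\lambda_0=\delta^2$. Let $u_\lambda(t)$ be the propagator of $V+\lambda w(t)b$ on $\sss$. Since $gP\le\delta$ and $\int w\,dt=0$,
\begin{equation}\label{eq:u}
\|u_\lambda(t)-I\|=O(\delta),\qquad \|u_\lambda(P)-I\|\le gP .
\end{equation}
On $\mathsf R$, define
\[ \hat a(t)=\big(u_\lambda(t)^\dag a\,u_\lambda(t)\big)^\top,\qquad \hat b(t)=\big(u_\lambda(t)^\dag b\,u_\lambda(t)\big)^\top,\qquad \hat u_\lambda=u_\lambda(P)^\top . \]
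The drive commutes with $a$ and $b$, so $\|\hat a'\|,\|\hat b'\|\le2g$. The operators
\[ Q_A(t)=\tfrac14\big(a-\hat a(t)\big)^2,\qquad Q_B(t)=\tfrac14\big(b-\hat b(t)\big)^2 \]
lie between $0$ and $I$, and they annihilate the target state $u_\lambda(t)\Phi$. Finally, define
\[ K=-i[\hat a(0),\hat b'(0)],\qquad r=\mathrm{sign}\,K,\qquad \gamma=\frac{\tr|K|}{d},\qquad m=\frac{[r,\hat a(0)]}{2i},\qquad m_\lambda=\hat u_\lambda m\hat u_\lambda^\dag . \]
The Hermitian matrix $K$ is nonzero and independent of $\lambda$, so $\gamma\gtrsim g$. The matrices $m$ and $m_\lambda$ are traceless Hermitian contractions.

There are three kinds of rounds.
\begin{enumerate}
\item In a \emph{plain round}, the registers start in $\Phi$ and $\lambda=0$.
\item In a \emph{biased round} of type $(\lambda,s)$, with $\lambda\in\{0,\lambda_0\}$ and $s=\pm1$, the registers start in the unit vector $(I+sm_\lambda)^{1/2}\Phi$.
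\item In a \emph{tested round} of type $(\lambda,x)$, with $\lambda\in[0,\lambda_0]$ and $x\in\{A,B\}$, the registers start in $\Phi$. The reference lies in plant $x$, which applies the additional Hamiltonian $\theta\beta(t)Q_x(t)$ during the wait.
\end{enumerate}
For real $\theta$ with $|\theta|\le\kappa=\Omega/2$, and for small $\delta$, all these Hamiltonians meet the requirements for smooth plants. In the target dynamics, every round restores the ports and applies $u_\lambda(P)$ to the initial state of the registers.

Now fix a coupler with delay $\tau$. For a round of type $\omega$, let $M_\omega(\theta)$ be the operator on $\hh\otimes\kk$ obtained by taking the matrix element of the actual propagator between the initial state of the registers and their target final state. It is entire in $\theta$. It is a contraction for $\Im\theta\le0$, because $Q_x\ge0$. It also depends on the time at which the round starts, which we suppress.

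\subsection{The effect of causality on one round}
\label{subsec:round}

Fix any $\psi\in\hh\otimes\kk$. Let $\Psi$ be the actual state obtained from $\psi\otimes\Phi$ by the first swap, and write $\langle Z\rangle=\langle\Psi|Z\Psi\rangle$. Nothing has acted on $\mathsf R$, so $\langle Z\rangle=\|\psi\|^2\,\tr Z/d$ for operators $Z$ on $\mathsf R$. Let $a(t)$ and $b(t)$ be the actual Heisenberg operators during the wait, with drive $\lambda$ and no test. Put
\[ \xi(t)=a(t)-\hat a(t),\qquad \zeta(t)=b(t)-\hat b(t),\qquad N_\lambda=\frac1P\int_{P/4}^{3P/4}\big(\|\xi(t)\Psi\|^2+\|\zeta(t)\Psi\|^2\big)dt . \]
In the target dynamics, $\xi(t)\Psi$ and $\zeta(t)\Psi$ would vanish. The next lemma says that a coupler with delay must have either a systematic error in $b$, or fluctuations $N_\lambda\gtrsim g\tau\|\psi\|^2$.

\begin{lemma}\label{lem:comm}
If $\delta$ is small enough, depending only on $V/g$, then
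\[ \Big|\int w(t)\,\langle m_\lambda\zeta(t)\rangle\,dt-\frac\gamma2\|\psi\|^2\!\int\varphi\,dt\Big|\ \le\ \frac\gamma8\|\psi\|^2\!\int\varphi\,dt+C\,\frac P\tau N_\lambda . \]
\end{lemma}
\textbf{Proof:} On $[t,t+\tau]$, the driven propagator is $U(t+\tau,t)$ times a time-ordered exponential of multiples of $U(t',t)^\dag b\,U(t',t)$. By (\ref{eq:causal}), all of these commute with $a$. Therefore $[a(t),b(t+\tau)]=0$. Operators on $\mathsf R$ commute with all $a(t)$ and $b(t)$. With $\Delta(t)=\zeta(t+\tau)-\zeta(t)$, we obtain from (\ref{eq:u}) that
\[ [\xi(t),\Delta(t)]=[\hat a(t),\hat b(t+\tau)-\hat b(t)]=i\tau K+O(\delta g\tau). \]
Let $m(t)=[r,\hat a(t)]/(2i)$. In the identity
\[ r[\xi,\Delta]=\xi r\Delta-\Delta r\xi+[r,\xi]\Delta-[r,\Delta]\xi, \]
we have $[r,\xi(t)]=-2i\,m(t)$ and $\|[r,\Delta(t)]\|\le4g\tau$. Taking expectations gives
\[ \tau\gamma\|\psi\|^2=-2\langle m(t)\Delta(t)\rangle+O\big(\delta g\tau\|\psi\|^2+\|\xi\Psi\|\,\|\Delta\Psi\|+g\tau\|\psi\|\,\|\xi\Psi\|\big). \]
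We integrate this against $\varphi$. A change of variables yields
\[ \int\varphi(t)\langle m(t)\Delta(t)\rangle dt=\int\big\langle\big(\varphi(t-\tau)m(t-\tau)-\varphi(t)m(t)\big)\,\zeta(t)\big\rangle dt . \]
The operator in parentheses vanishes outside $[P/4,3P/4]$. It equals $-\tau w(t)m_\lambda+O(g\tau)$, because $\|m'\|\le2g$ and, by (\ref{eq:u}), $\|m(t)-m_\lambda\|=O(gP)$. After division by $2\tau$, the left side of the lemma is therefore
\[ O\big(\delta gP\|\psi\|^2+(P/\tau)N_\lambda+gP\|\psi\|N_\lambda^{1/2}\big). \]
The last term is at most $\delta gP\|\psi\|^2+N_\lambda$. Since $\gamma\int\varphi\,dt\gtrsim gP$, with a constant independent of $\delta$, the claim follows for small $\delta$. $\blacksquare$

\medskip
Fix such a $\delta$. We next average over the types of rounds. Let $\mu$ give probability $1/8$ to each of the four biased types, and spread probability $1/2$ uniformly over the tested types. Put $e_{\lambda_0}=1$ and $e_0=-1$. Let $\mu_\pm$ be obtained from $\mu$ by multiplying the probability of $(\lambda,s)$ by $1\pm se_\lambda/2$. These are probability measures, and $\mu_\pm\ge\mu/2$. Write $M_\omega=M_\omega(-i\kappa)$, and define
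\[ M=\int M_\omega\,d\mu,\qquad M_\pm=\int M_\omega\,d\mu_\pm=M\pm D . \]
Consider the nonnegative quadratic form
\begin{equation}\label{eq:Gamma}
\Gamma(\psi)=\|\psi\|^2-\|M\psi\|^2=\int\big(\|\psi\|^2-\|M_\omega\psi\|^2+\|M_\omega\psi-M\psi\|^2\big)d\mu .
\end{equation}
The same decomposition holds for $\mu_\pm$. Since $\mu_\pm\ge\mu/2$, and the mean minimizes the mean-square distance,
\begin{equation}\label{eq:loss}
\|\psi\|^2-\|M_\pm\psi\|^2\ge\tfrac12\Gamma(\psi).
\end{equation}
Also $\|D\psi\|^2\lesssim\Gamma(\psi)$, because $D\psi=\frac1{16}\sum_{\lambda,s}se_\lambda(M_{\lambda,s}-M)\psi$.

\begin{lemma}\label{lem:round}
Let $\sigma=\frac18\lambda_0\gamma\int\varphi\,dt$. For all $\psi,\psi'\in\hh\otimes\kk$ of norm at most $1$,
\[ \Im\langle M_+\psi|M_-\psi'\rangle-\Im\langle\psi|\psi'\rangle\ \ge\ \sigma\big(\Re\langle\psi|\psi'\rangle-\tfrac14\big)-C\,\frac P\tau\big(\Gamma(\psi)+\Gamma(\psi')\big). \]
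\end{lemma}
\textbf{Proof:} \emph{Step 1: the tested rounds control the fluctuations.} Let $\Psi(t)$ be the state during the wait, with drive $\lambda$ and no test. Let $\Psi_x(t)$ be the state with the same drive and with test $x$ at $\theta=-i\kappa$. The squared norm lost during the wait is
\[ L=2\kappa\int\beta\,\|Q_x^{1/2}\Psi_x\|^2dt\ \le\ \|\psi\|^2-\|M_{\lambda,x}\psi\|^2 . \]
By Duhamel's formula and the Cauchy--Schwarz inequality, $\|\Psi_x(t)-\Psi(t)\|^2\le\kappa PL/2$. Since $\kappa P=\delta/2$, it follows that
\[ \frac1P\int_{P/4}^{3P/4}\|Q_x^{1/2}\Psi(t)\|^2dt\lesssim L . \]
The integrand is $\frac14\|\xi(t)\Psi\|^2$ for $x=A$, and $\frac14\|\zeta(t)\Psi\|^2$ for $x=B$. By (\ref{eq:Gamma}),
\begin{equation}\label{eq:N}
\int_0^{\lambda_0}N_\lambda\,d\lambda\lesssim\Gamma(\psi).
\end{equation}

\emph{Step 2: the biased rounds measure the systematic error.} Let $Y_\lambda$ be the actual propagator of a whole round, with drive $\lambda$ and no test. It acts trivially on $\mathsf R$. Define the isometry $W_\lambda\psi=\hat u_\lambda^\dag Y_\lambda(\psi\otimes\Phi)$. From $u_\lambda(P)\Phi=\hat u_\lambda\Phi$, we get
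\[ M_{\lambda,s}=\langle\Phi|(I+sm)W_\lambda,\qquad D=\tfrac18\langle\Phi|\,m\,(W_{\lambda_0}-W_0). \]
Differentiating $Y_\lambda$ in $\lambda$ inserts $-i\int w\,b(t)\,dt$ in front of $\Psi$. Differentiating $\hat u_\lambda^\dag$ inserts $+i\int w\,\hat b(t)\,dt$. Hence
\begin{equation}\label{eq:dW}
\|\partial_\lambda W_\lambda\psi\|\lesssim N_\lambda^{1/2},\qquad \langle W_\lambda\psi|\,m\,\partial_\lambda W_\lambda\psi\rangle=-i\int w(t)\langle m_\lambda\zeta(t)\rangle dt .
\end{equation}
Since $\langle\Phi|W_0=\frac12\sum_sM_{0,s}$, we have
\[ \|W_0\psi-M\psi\otimes\Phi\|^2=\tfrac12\sum_s\big(\|\psi\|^2-\|M_{0,s}\psi\|^2+\|M_{0,s}\psi-M\psi\|^2\big)\le4\Gamma(\psi). \]
By (\ref{eq:N}) and (\ref{eq:dW}), $\|W_\lambda\psi-M\psi\otimes\Phi\|^2\lesssim\Gamma(\psi)$ for all $\lambda\in[0,\lambda_0]$. So, in the formula
\[ \langle M\psi|D\psi\rangle=\tfrac18\int_0^{\lambda_0}\langle M\psi\otimes\Phi|\,m\,\partial_\lambda W_\lambda\psi\rangle\,d\lambda, \]
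we may replace $M\psi\otimes\Phi$ by $W_\lambda\psi$, at the cost of an error of at most $C\Gamma(\psi)$.

Let $G=i(M^\dag D-D^\dag M)$. This operator is Hermitian, and $\langle\psi|G\psi\rangle=-2\Im\langle M\psi|D\psi\rangle$. Lemma \ref{lem:comm}, (\ref{eq:N}) and (\ref{eq:dW}) now give
\begin{equation}\label{eq:G}
|\langle\psi|(G-\sigma)\psi\rangle|\le\frac\sigma4\|\psi\|^2+C\,\frac P\tau\,\Gamma(\psi)\qquad\text{for every }\psi .
\end{equation}

\emph{Step 3: polarization.} A Hermitian form that is dominated by a nonnegative quadratic form $q$ on the diagonal is dominated by $\frac12(q(\psi)+q(\psi'))$ off the diagonal. Apply this to (\ref{eq:G}), and use
\[ M_+^\dag M_--I=(M^\dag M-I)-D^\dag D+iG . \]
The matrix elements of the first two terms on the right are at most $C(\Gamma(\psi)+\Gamma(\psi'))$ in modulus. Taking imaginary parts proves the lemma. $\blacksquare$

\subsection{Accumulation of the error}
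\label{subsec:acc}

Let $E$ be the error of the coupler on smooth plants. Suppose that $[0,T]$ contains at least one round. Then it contains $n\gtrsim\Omega T$ rounds. Start the ports in a fixed unit vector, and let $\psi_0\in\hh\otimes\kk$ be its product with $\chi$.

Fix a sequence of types $\omega_1,\ldots,\omega_n$ and a real $\theta\in[-\kappa,\kappa]$. Give each plant one more interior qubit, and let it apply its drives and tests only if this qubit is in the state $|1\rangle$. Start the interiors in an equal superposition of two branches. In the first, the qubits are $|00\rangle$ and the registers are prepared for plain rounds. In the second, the qubits are $|11\rangle$ and the registers are prepared for $\omega_1,\ldots,\omega_n$. The references are placed as the second branch requires.

After $j$ rounds, the target state of the interiors is an equal superposition of two orthonormal vectors. The off-diagonal entry of the actual state of the interiors, with respect to these two vectors, is $\frac12f(\theta)$, where
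\[ f(\theta)=\langle\psi_j^0\,|\,M_{\omega_j}(\theta)\cdots M_{\omega_1}(\theta)\psi_0\rangle \]
and $\psi_j^0$ is obtained from $\psi_0$ by the contractions of $j$ plain rounds. The target entry is $\frac12$, so $|1-f(\theta)|\le2E$. Lemma \ref{lem:half} gives $|1-f(-i\kappa)|\le28E$.

Now average over independent types drawn from $\mu_+$, or from $\mu_-$. The vectors $\psi_j^\pm$, obtained from $\psi_0$ by the operators $M_\pm$ of the first $j$ rounds, satisfy
\[ |1-\langle\psi_j^0|\psi_j^\pm\rangle|\le\varepsilon,\qquad\varepsilon=28E . \]
All these vectors have norm at most $1$. Hence $\|\psi_j^\pm-\psi_j^0\|^2$, $1-\|\psi_j^\pm\|^2$ and $1-\|\psi_j^0\|^2$ are at most $2\varepsilon$, and so
\begin{equation}\label{eq:overlap}
|1-\langle\psi_j^+|\psi_j^-\rangle|\le6\varepsilon,\qquad 0\le j\le n .
\end{equation}
Let $\Gamma_j$ be the form (\ref{eq:Gamma}) of round $j$. Summing (\ref{eq:loss}) gives $\sum_j\Gamma_j(\psi_{j-1}^\pm)\le4\varepsilon$. If $6\varepsilon\le\frac12$, we sum Lemma \ref{lem:round} over the rounds and use (\ref{eq:overlap}), obtaining
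\[ 6\varepsilon\ \ge\ \Im\langle\psi_n^+|\psi_n^-\rangle\ \ge\ \frac{n\sigma}4-C\,\frac P\tau\,\varepsilon . \]
Since $\sigma\gtrsim gP$, this gives $E\gtrsim ng\tau$. If $6\varepsilon>\frac12$, then $E\gtrsim1$. If $\tau>P/4$, we apply the same argument with the smaller delay $P/4$. We have shown that
\begin{equation}\label{eq:long}
E\gtrsim\min\{1,\ gT,\ g\Omega\tau T\}\qquad\text{for }T\ge C/\Omega .
\end{equation}
This is the lower bound of Theorem \ref{thm:main} in that range.

For $T<C/\Omega$, it suffices to show that $E\gtrsim\min\{1,gT,g\tau\}$. Take plants with no dynamics, and let $t\le\min\{T,\tau\}$. By (\ref{eq:causal}), the image of $b$ under the adjoint of $\Lambda_t$ commutes with $a$. It lies within $2E$ of $e^{iVt}be^{-iVt}$. Therefore
\[ 4E\ \ge\ \|[a,e^{iVt}be^{-iVt}]\|\ \ge\ t\,\|[a,[V,b]]\|-4g^2t^2 . \]
Choosing $t=\min\{T,\tau,c/g\}$ with $c$ small completes the proof of Theorem \ref{thm:main}. $\blacksquare$

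\medskip
The proof of (\ref{eq:long}) uses only the first identity in (\ref{eq:causal}), only the state of the interiors, and no property of the unit vector $\psi_0$. Thus (\ref{eq:long}) persists if $B$ can signal to $A$ instantaneously. It also persists if the coupler may apply an arbitrary nonlocal encoding to the ports at the start, and an arbitrary decoding before they are read.

\section{Bilinear Hamiltonian Interactions via Delayed Feedback}
\label{sec:bilinear}

We now let the ports be collections of oscillators. As in \cite{GP}, their quadrature vectors $x_A$ and $x_B$ have commutation matrices $i\mathbb J$, and the interaction is $V=x_A^\top R_{AB}x_B$.

First let the plants be LQSSs. They may have time-varying coefficients, any number of further modes, and their own inputs and outputs. Let $\bar x$ collect all their quadratures in the directly coupled model, so that
\[ d\bar x=\mathcal A(t)\bar x\,dt+(\text{input terms}). \]
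Let $\Xi(t,s)$ be the transition matrix of $\mathcal A$. Let $x$ be the corresponding vector when the direct coupling is replaced by a field-mediated one, with the same initial operators and plant inputs. All second moments are assumed finite, and we write $|x|^2=\langle x^\top x\rangle$.

\begin{theorem}\label{thm:linear}
For every $R_{AB}$, every integer $k\ge1$ and every $\tau>0$, there is a linear network, with vacuum inputs and links of delay $\tau$, that has the following property. Suppose that the plants are LQSSs such that, for $0\le s\le t\le T$,
\[ \|\Xi(t,s)\|\le M,\qquad \|d^j\mathcal A/dt^j\|\le M\quad(0\le j<2k),\qquad |\bar x_A(t)|^2+|\bar x_B(t)|^2\le N . \]
Then, whenever $\tau+\tau^{2k}T\le1/C$,
\[ \sup_{t\le T}|x(t)-\bar x(t)|^2\le C(1+N)(\tau+\tau^{2k}T). \]
The network does not depend on the plants, and $C$ depends only on $R_{AB}$, $k$ and $M$.
\end{theorem}
\textbf{Proof:} The network extends the multipass geometry of \cite{Karg}. Factor $R_{AB}=C_A^\top C_B$, and put $z_A=C_Ax_A$ and $z_B=C_Bx_B$. A beam with vector quadratures $q,p$ travels back and forth between the plants. Its slice labelled $s$ meets $A$ at the times $s+n\tau$ with $n$ even, where it is coupled by the Hamiltonian $u_nz_A^\top q$. It meets $B$ at the times $s+n\tau$ with $n$ odd, where it is coupled by $v_nz_B^\top p$. Finitely many of the real weights $u_n,v_n$ are nonzero. The couplings are switched on at time $0$, and we set $x(t)=0$ for $t<0$.

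A meeting with $A$ shifts $p$ by $-u_nz_A$, and a meeting with $B$ shifts $q$ by $v_nz_B$. Put $c_n=\sum_{j-l=n}u_jv_l$. Apart from the input noise of the beam, the equations for $\dot x_A$ and $\dot x_B$ acquire the respective terms
\[ \mathbb JC_A^\top\sum_{n>0}c_nz_B(t-n\tau),\qquad -\mathbb JC_B^\top\sum_{n>0}c_{-n}z_A(t-n\tau). \]

We choose the weights as follows. Let $c_1,c_3,\ldots,c_{4k-1}$ solve the Vandermonde system
\begin{equation}\label{eq:extra}
\sum_{n>0}c_nn^l=\delta_{l0},\qquad 0\le l<2k,
\end{equation}
let $c_{-n}=-c_n$, and let all other $c_n$ vanish. The odd Laurent polynomial $c(y)=\sum_nc_ny^n$ then vanishes to order at least $2k$ at $y=\pm1$. Define $u(y)=\sum u_ny^n$ and $v(y)=\sum v_ny^n$ by
\[ u(y)=(1-y^2)^k,\qquad v(1/y)=c(y)/u(y). \]
These Laurent polynomials have the required parities and produce the prescribed $c_n$. Both vanish to order at least $k$ at $y=1$, so
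\begin{equation}\label{eq:moments}
\sum_nu_nn^l=\sum_nv_nn^l=0,\qquad 0\le l<k .
\end{equation}

Let $\mathcal B$ be the contribution of $V$ to $\mathcal A$, and let $\mathcal W$ collect the integrated input quadratures of the beam. The difference $e=x-\bar x$ satisfies $e(0)=0$ and
\[ de=\mathcal Ae\,dt+\mathcal B\Big(\sum_{n>0}c_nx(t-n\tau)-x(t)\Big)dt+\sum_nG_n\,d\mathcal W(t-n\tau). \]
Here $G_n$ is $u_n$ times a fixed matrix for even $n$, and $v_n$ times another fixed matrix for odd $n$. Extend $\Xi(t,s)$ by zero for $s\notin[0,t]$. Variation of constants and shifts of the integration variable give
\[ e(t)=\int_0^t\Big(\sum_{n>0}c_n\Xi(t,s+n\tau)-\Xi(t,s)\Big)\mathcal Bx(s)\,ds+\int\sum_n\Xi(t,s+n\tau)G_n\,d\mathcal W(s). \]

Since $\partial_s\Xi=-\Xi\mathcal A$, the first $2k$ derivatives of $\Xi$ in $s$ are bounded on $[0,t]$. By Taylor's theorem, (\ref{eq:extra}) and (\ref{eq:moments}), the first kernel has norm at most $C\tau^{2k}$ and the second at most $C\tau^k$. The exceptions are the values of $s$ within $C\tau$ of $0$ or $t$, where both kernels are bounded by $C$. With $\epsilon=\tau+\tau^{2k}T$, the It\^o isometry gives
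\[ |e(t)|\le C\epsilon\,\sup_{s\le T}|\mathcal Bx(s)|+C\sqrt\epsilon\ \le\ C\epsilon\,\|\mathcal B\|\Big(\sqrt N+\sup_{s\le T}|e(s)|\Big)+C\sqrt\epsilon . \]
The supremum is finite, as one sees by solving the retarded equation in steps of length $\tau$. For small $\epsilon$ it can be absorbed on the left, which proves the theorem. $\blacksquare$

\medskip
The next result shows that linearity is essential for the long time horizon of Theorem \ref{thm:linear}. Couplers for oscillator ports are defined by (\ref{eq:causal}), as before.

\begin{theorem}\label{thm:osc}
Let each port be one oscillator, with annihilation operators $\alpha_A$ and $\alpha_B$, and let $V=g(\alpha_A^\dag\alpha_B+\alpha_A\alpha_B^\dag)$, $g>0$. There are absolute constants $c,C>0$ with the following property. Let $\Omega\ge g$, $\tau\le1/\Omega$ and $T\ge C/\Omega$. For every coupler with delay $\tau$, there are smooth nonlinear plants of rate $\Omega$, an initial state $\rho$, and a time $t\le T$ such that
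\[ \tfrac12\|\Lambda_t(\rho)-\bar\Lambda_t(\rho)\|_1\ge c\,\min\{1,\ g\Omega\tau T\}. \]
In the target dynamics, the two ports together never hold more than one quantum.
\end{theorem}
\textbf{Proof:} Let $\sss$ be spanned by $|10\rangle$ and $|01\rangle$, and let $a$ and $b$ be the parities of the two oscillators. This subspace is invariant under $V$, $a$ and $b$. On it, $V=g\sigma_x$ and $a=-b=\pm\sigma_z$, so $[a,[V,b]]\ne0$. Take $\mathsf F_A$ and $\mathsf F_B$ to be qubits, and start the ports in the vacuum.

The ports and the two registers of a round share one excitation, which lives in $\mathbb C^2\oplus\mathbb C^2$. On this space, Lemma \ref{lem:swap} applies with $\mathsf G=U(2)\times U(2)$. Indeed, $\mathfrak n$ consists of the off-diagonal blocks, is irreducible, and contains $V$. Each block of the resulting control defines a bounded Hamiltonian of one plant, once it is extended by zero outside the one-excitation subspace of that port and register. We thus have swaps that are exact in the target dynamics.

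The rest of the derivation of (\ref{eq:long}), in Subsections \ref{subsec:plants}--\ref{subsec:acc}, uses $V$ only through its restriction to $\sss$, which has norm $g$. It applies without change. $\blacksquare$

\section{An Illustrative Example}
\label{sec:example}

Let the ports be qubits, and let $V=gZ_AZ_B$. Consider the loop of \cite{GP,GGP} with one channel, gain $\Sigma=-1$ between $A$ and $B$, and coupling operators $L_A=\sqrt g\,Z_A$ and $L_B=i\sqrt g\,Z_B$. Give each arm a delay $\tau$, and start the loop in the vacuum. No slice of the field meets both plants within a time $\tau$, so (\ref{eq:causal}) holds.

Fix eigenvalues $z_A,z_B=\pm1$. In four consecutive meetings, a slice of duration $ds$ is displaced around a square of side $\sqrt{g\,ds}$ in the complex plane, as in a geometric phase gate \cite{MSJ}. It acquires the phase $-gz_Az_B\,ds$ at the second meeting, and again at the third. The slices have total duration $2\tau$. After every period $4\tau$, the loop is therefore back in the vacuum, and exactly $e^{-4i\tau V}$ has been applied. At intermediate times, the phase is off by at most $g\tau$, and the loop is in a coherent state with at most $4g\tau$ photons on average. Hence (\ref{eq:eta}) holds with $\eta=3g\tau$.

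By Lemma \ref{lem:robust}, this loop, restarted periodically, has error at most $84\,g\tau(1+4\Omega T)$ for all plants of rate $\Omega$. For $g\le\Omega\le1/\tau$ and $T\ge\tau$, Theorem \ref{thm:main} shows that no causal device improves on it by more than a constant factor.

For comparison, let the plants be LQSSs, and let $V=g\,q_Aq_B$. The network of Theorem \ref{thm:linear} with $k=1$ has $c_1=3/2$ and $c_3=-1/2$. Its beam makes five passes, through $B,A,B,A,B$, with weights
\[ (v_{-1},\,u_0,\,v_1,\,u_2,\,v_3)=\big(\tfrac12,\ 1,\ -1,\ -1,\ \tfrac12\big). \]
Each plant then feels the extrapolated position $\frac32q(t-\tau)-\frac12q(t-3\tau)$ of the other. Under the hypotheses of that theorem, the coupling remains accurate for a time of order $\tau^{-2}$. For the qubit ports above, the worst-case limit is of order $\tau^{-1}$.

\end{document}
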